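# On the Value of an Always-Satisficing Arm in Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $K$-armed bandit with horizon $T$ and $L\ge2$ stationary segments, satisficing regret of order $L\log T$ is unavoidable in general. We study the case in which one unknown arm stays above the threshold by a fixed margin, while the other arms may fail and recover. For every $2\le L\le T$, the minimax satisficing regret is
$$\Theta\Big(\log T+L\log\log\big(16+T/L^2\big)\Big).$$
Thus $\log T$ is paid only once, and each further change costs at most order $\log\log T$. The improvement is fragile: if the role of the dependable arm may pass to another arm just once, the regret returns to $\Theta(L\log T)$ for $L\le T^{1/4}$. We also show that known Gaussian noise helps exactly when $L\gg\sqrt T$. With such noise and unrestricted changes, the minimax regret is $T^{1-(\gamma+o(1))/\log\log T}$ for an explicit constant $\gamma$.

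## 1. Introduction

In a multi-armed bandit, a learner pulls one of $K$ arms in each round and observes a noisy reward. Often the goal is to meet a target rather than to find the best arm (Simon 1956). *Satisficing regret* models this goal by charging the amount by which the mean of the pulled arm falls below a threshold $S$. If the environment is stationary and some arm exceeds $S$, this regret can be kept bounded (Michel et al. 2023, Feng et al. 2025).

Zhang, Zhu and Xie (2026) showed that change points destroy this guarantee. With $L\ge2$ segments and fixed gaps, they prove a lower bound of order $L\log(T/L)$ and an upper bound of order $L\log T$. They recover bounded regret under two joint assumptions: some arm is *always realizable*, and no arm ever crosses the threshold downward.

These assumptions are quite different. A firm may well have one dependable supplier without knowing which one it is. It is less plausible that no other supplier ever suffers an outage. This leads to our question:

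> *How much is an always-satisficing arm worth when the other arms are free to fail and recover?*

Two answers suggest themselves. The regret might be $\mathcal O(\log T)$, since each unreliable arm has to be caught only once. Or it might remain of order $L\log T$, since outages can be too short to catch. We show that both answers are wrong.

### 1.1. Our Contributions

- In Section 4, we prove that the minimax regret is of order $\log T+L\log\log(16+T/L^2)$ for all $2\le L\le T$. A version of our algorithm that does not know $L$ achieves $\mathcal O(\log T+L\log\log T)$. To our knowledge, the best previous guarantee for this class was $\mathcal O(L\log T)$.

- We identify the source of the double logarithm. An outage of length $w$ can be *dodged* at cost $\log w$, without learning which arm is dependable. Outages *expose* an arm only when their length exceeds order $\log(T/L^2)$. Section 3 turns these two effects into a lower bound. The matching algorithm uses a multiscale test that pools short outages without knowing the arm's usual level or the noise law.

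- In Section 5, we show that one handover between dependable arms restores the $L\log T$ rate. We also determine the gain from known Gaussian noise when $L\gg\sqrt T$, including the constant in the exponent.

### 1.2. Related Work

**Satisficing Regret.** The closest work is Zhang et al. (2026), whose model we adopt. Their hard instances replace the satisficing arm at every change, so their lower bounds do not apply here. Their view of regret as the price of locating a change motivates our Lemma 1. We prove that lemma by a change of measure in the style of Lai (1998).

**Nonstationary Bandits.** Dynamic regret can be bounded in terms of the number of best-arm switches, regardless of the total number of changes (Suk and Kpotufe 2022, Abbasi-Yadkori et al. 2023). Theorems 1 and 3 show that counting switches of the dependable arm gives no such control of satisficing regret. Our algorithm uses a blocked form of the win-stay, lose-shift rule of Robbins (1952). The idea of a rarely sampled layer that eliminates arms for a faster layer comes from Lykouris et al. (2018).

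**Sparse Detection and Functional Estimation.** The role of $T/L^2$ is familiar from sparse mixture detection (Ingster 1997, Donoho and Jin 2004) and its block version (Kou and Walther 2022). There the null mean is known, whereas our dependable arm may itself change $L$ times. Products of independent estimates are a standard device for estimating squares. Theorem 4 uses polynomial approximation and moment matching, following Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2019).

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$, and the Kullback–Leibler divergence is $D_{\rm KL}$. The parameters $K,S,\Delta$ introduced below are fixed. The constants $C_0,C_1,\dots$ and those hidden in $\lesssim,\gtrsim,\asymp,\mathcal O,\Theta$ depend only on these three parameters.

## 2. Problem Formulation

There are $K\ge2$ arms and $T\ge2$ rounds. An instance $\nu$ fixes in advance the means $\mu_t(a)\in[0,1]$ and the laws of independent, zero-mean, 1-sub-Gaussian noises $\xi_t$. The noises need not be identically distributed. A possibly randomized policy $\pi$ chooses $a_t$ from past observations and receives $r_t=\mu_t(a_t)+\xi_t$. Its satisficing regret is
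$$R_T^S(\pi;\nu)=\mathbb E\sum_{t=1}^T\big(S-\mu_t(a_t)\big)_+ .$$
An arm is *non-satisficing* at time $t$ if $\mu_t(a)<S$. A *segment* is a maximal interval on which the vector $\mu_t$ is constant.

Fix $S>0$ and a known margin $\Delta>0$ with $b:=S+\Delta<1$.

**Assumption 1 (Always-Realizability).** There is an arm $a^*$ with $\mu_t(a^*)\ge b$ for all $t\in[T]$.

We impose no gap condition on the other arms. Let $\mathcal A_L$ be the class of instances that satisfy Assumption 1 and have at most $L$ segments, and set
$$\mathcal R(L,T)=\inf_\pi\sup_{\nu\in\mathcal A_L}R_T^S(\pi;\nu).$$
An instance is *Gaussian* if every $\xi_t$ is $\mathcal N(0,1)$. We write $\mathcal R^{G}(L,T)\le\mathcal R(L,T)$ for the minimax regret over the Gaussian instances in $\mathcal A_L$.

## 3. A Planting Framework for Always-Realizable Bandits

We first bound the cost of one outage. We then show how to repeat a costly window many times without revealing $a^*$.

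The *baseline* is the Gaussian instance with all means equal to $b$. We denote the law of the transcript $(a_t,r_t)_t$ under the baseline by $P_0$.

Take any Gaussian instance and lower some entries $\mu_t(a)$ from $b$ to $0$. Let $\Lambda$ be the likelihood ratio of the new transcript law to the old one, and let $N$ count the pulls of lowered entries. Under the old law, each such pull multiplies $\Lambda$ by a factor with conditional second moment $e^{b^2}$. Hence $\mathbb E[\Lambda^2e^{-b^2N}]=1$, and so
$$\mathbb E\big[\Lambda^2\,\mathbb 1\{N\le z\}\big]\le e^{z}\qquad(z\ge0).\tag{1}$$

### 3.1. The Cost of One Outage

For $i\in\{1,2\}$, an *$i$-outage* is a Gaussian instance that agrees with the baseline before some round. From that round on, arm $i$ keeps mean $b$ and all other arms have mean $0$.

**Lemma 1.** *For every $w\ge1$ there are priors $\Pi_i$ on $w$-round $i$-outages, $i=1,2$, such that the two Bayes regrets of any policy have sum $\gtrsim\log(2+w)$.*

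*Proof.* Let $m=\lfloor\sqrt w\rfloor$. If $m<33$, start the outage in round 1. The two regrets in that round sum to at least $S$.

Otherwise, split the first $m^2$ rounds into $m$ blocks of length $m$. Start the outage at the beginning of block $j$, with $j$ uniform on $\{2,\dots,m\}$, and let $P_{ij}$ be the transcript law. Let $N_{ij}$ count the pulls of arms other than $i$ from block $j$ onward. Let $\Gamma_{ij}$ be the event that at least $m/2$ pulls in block $j-1$ are of arms other than $i$. Put
$$z=\log\frac{m-1}{16}<\frac m2,\qquad E_{ij}=\Gamma_{ij}\cap\{N_{ij}\le z\}.$$

For fixed $i$ the events $E_{ij}$ are disjoint, because $\Gamma_{ij'}$ with $j'>j$ forces $N_{ij}\ge m/2$. By Cauchy–Schwarz and (1), $P_{ij}(E_{ij})\le(e^zP_0(E_{ij}))^{1/2}$. The average of $P_{ij}(E_{ij})$ over $j$ is therefore at most $(e^z/(m-1))^{1/2}=1/4$.

On the other hand, $P_{ij}(\Gamma_{ij})=P_0(\Gamma_{ij})$, and at least one of $\Gamma_{1j},\Gamma_{2j}$ always occurs. So $\sum_iP_{ij}(N_{ij}>z)$ is at least $1/2$ on average over $j$. The two Bayes regrets sum to at least $Sz/2$. ∎

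### 3.2. Planting Many Windows

**Lemma 2.** *For $i=1,2$, let $\Pi_i$ be a prior on $w$-round instances in which arm $i$ always has mean at least $b$. Suppose each instance agrees with the baseline before some round and is stationary from that round on. Write $P_i$ for the transcript law under $\Pi_i$. Suppose that, for every $w$-round policy:*

*(a) the two Bayes regrets sum to at least $g$;*

*(b) $D_{\rm KL}\big((1-p)P_0+pP_1\,\|\,(1-p)P_0+pP_2\big)\le\kappa p^2$ for all $p\in[0,1/2]$.*

*If $L\ge3$, $Lw\le T$ and $\kappa L^2w\le T$, then $\mathcal R(L,T)\ge Lg/128$. If the priors are supported on Gaussian instances, the same bound holds for $\mathcal R^G(L,T)$.*

*Proof.* Set $W=\lfloor T/w\rfloor$, $M=\lfloor(L-1)/2\rfloor\in[L/4,L/2]$ and $p=M/(8W)\le1/2$. Cut the first $Ww$ rounds into $W$ windows, and mark each window independently with probability $p$. Under hypothesis $i$, fill the marked windows with independent draws from $\Pi_i$, and use the baseline elsewhere.

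By the chain rule and (b), the divergence between the two transcript laws is at most $W\kappa p^2\le\kappa L^2w/(128T)\le1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$.

Now cap the construction by filling only the first $M$ marked windows. Every capped instance has at most $2M+1\le L$ segments. For a window $s$, define a measure on the histories preceding $s$ by
$$Q_i^s(\cdot)=\mathbb P_i\big(\text{history}\in\cdot\,,\ \text{fewer than $M$ marks precede } s\big).$$
This measure is unaffected by the cap. By Markov's inequality, it is obtained from the uncapped law of the history by removing mass at most $Wp/M=1/8$. Hence $\min\{Q_1^s,Q_2^s\}$ has mass at least $1-1/16-2/8\ge1/2$.

After each history, the learner uses some $w$-round policy on window $s$. By (a), this window contributes at least $pg/2$ to the sum of the two capped Bayes regrets. One of them is therefore at least $Wpg/4=Mg/32\ge Lg/128$. ∎

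If $\Lambda_i=dP_i/dP_0$ exists, then bounding the divergence by the $\chi^2$-divergence shows that (b) holds whenever
$$\kappa\ge2\,\mathbb E_0(\Lambda_1-\Lambda_2)^2\quad\text{for every policy.}\tag{2}$$

## 4. Regret Guarantees for Always-Realizable Satisficing Bandits

### 4.1. Lower Bounds

**The Hard Instances.** We plant order $L$ outages in windows of length $w\asymp\log(2+T/L^2)$. These windows are too short and too rare to reveal $a^*$, and each costs order $\log(2+w)$ by Lemma 1.

**Theorem 1.** *For all $2\le L\le T$,*
$$\mathcal R(L,T)\gtrsim\log T+L\log\log(16+T/L^2).$$
*If $L\le\sqrt T$, the same bound holds for $\mathcal R^G(L,T)$.*

The proof is in Section 6.1. For $L>\sqrt T$ it uses non-Gaussian noise, which Theorem 4 shows to be necessary.

### 4.2. Upper Bounds

The algorithm dodges outages with a quick but error-prone rule. It eliminates arms through rare but reliable audits.

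**Dodging.** The routine $\textsf{Shift}(A,h)$ works in *trials*. A trial pulls the current arm $h$ times. If the average reward is below $S+\Delta/2$, the routine moves to the next arm of $A$ in cyclic order. Otherwise it stays. Its mistakes cost nothing while all arms of $A$ are satisficing.

**Audit Score.** Let $l\le n$ be powers of two. For $v\in\mathbb R^n$ and a dyadic interval $I\subseteq[n]$, let $v_I$ be the average of $v$ on $I$. If $I$ has halves $I^-$ and $I^+$, its orthonormal Haar coefficient is
$$\theta_I(v)=\tfrac12\sqrt{|I|}\,(v_{I^-}-v_{I^+}).$$
With $S'=S+3\Delta/4$, the score of three vectors $y^1,y^2,y^3\in\mathbb R^n$ is
$$X=n\,\mathbb 1\{y^3_{[n]}\le S'\}+\sum_{I:\,|I|>l}\theta_I(y^1)\,\theta_I(y^2)\,\mathbb 1\big\{\min(y^3_{I^-},y^3_{I^+})\le S'\big\}.\tag{3}$$
For independent samples, the product of coefficients has mean zero wherever the arm is stationary, whatever its level and noise law. The indicators make the variance exponentially small in $l$ for arm $a^*$.

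> **Algorithm 1: Shift-and-Audit**
>
> **Input:** $T,S,\Delta$, a parameter $\lambda\ge1$, and a sufficiently large constant $C_0$.
>
> **Parameters:** $l$ and $n$ are the smallest powers of two with $l\ge C_0\log(2+T/\lambda^2)$ and $n\ge C_0\log(2+T)$. Set $h=\lceil8\Delta^{-2}\log l\rceil$.
>
> **State:** an active set $A$, initially $[K]$. Each *phase* starts with totals $Z_a=0$ and a fresh copy of $\textsf{Shift}(A,h)$.
>
> **For** each batch of $3n$ rounds, toss an independent coin.
>
> 1. With probability $1-1/l$, resume $\textsf{Shift}(A,h)$ for this batch.
> 2. With probability $1/l$, *audit* an arm $a$ drawn uniformly from $A$:
>    - Pull $a$ throughout the batch. Let $y^j_i$ be reward number $3(i-1)+j$, and add the score (3) to $Z_a$.
>    - If $Z_a\ge\lambda$, remove $a$ from $A$, reset $A=[K]$ if $A$ is now empty, and start a new phase.
>
> Play arbitrarily in a final incomplete batch.

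**Theorem 2.** *Let $\pi$ be Algorithm 1 with $\lambda\in\{1,L\}$, where $L\le T$. For every $\nu\in\mathcal A_L$,*
$$R_T^S(\pi;\nu)\lesssim\log T+L\log\log(16+T/\lambda^2).$$

Taking $\lambda=L$ matches Theorem 1, so
$$\mathcal R(L,T)\asymp\log T+L\log\log(16+T/L^2)\qquad\text{for all }2\le L\le T.$$
The choice $\lambda=1$ requires no knowledge of $L$, and is optimal whenever $2\le L\le T^{1/2-\epsilon}$ for a fixed $\epsilon>0$. In particular, $\log T/\log\log T$ changes cost the same order as one. The proof is in Section 6.2.

## 5. When Does the Rate Change?

**One Handover.** Let $\mathcal H_L\supseteq\mathcal A_L$ consist of the instances with at most $L$ segments in which one arm has mean at least $b$ before some time $\tau$, and a possibly different arm has mean at least $b$ from $\tau$ on. If $\tau$ were known, we could run Algorithm 1 twice. An unknown $\tau$ removes the whole improvement.

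**Theorem 3.** *For $2\le L\le T^{1/4}$, we have $\inf_\pi\sup_{\nu\in\mathcal H_L}R_T^S(\pi;\nu)\asymp L\log T$. The lower bound uses only Gaussian instances.*

The reason is that a learner cannot afford to dodge onto an arm whose recovery it has not noticed.

**Known Gaussian Noise.** Theorems 1 and 2, with monotonicity in $L$, give $\mathcal R^G\asymp\mathcal R$ when $2\le L=\mathcal O(\sqrt T)$. Beyond this range, higher moments of the rewards can expose outages that last a single round.

**Theorem 4.** *Let $\gamma=\operatorname{arccosh}\big(1+\frac{2\Delta}{1-S-\Delta}\big)$. As $x=L^2/T\to\infty$ with $L\le T$,*
$$\mathcal R^G(L,T)=L\exp\Big(-(\gamma+o(1))\frac{\log x}{\log\log x}\Big).$$
*In particular, $\mathcal R^G(T,T)=T^{1-(\gamma+o(1))/\log\log T}$.*

## 6. Proofs

### 6.1. Proof of Theorem 1

**One long outage.** Lemma 1 with $w=T$ gives $\mathcal R^G(L,T)\gtrsim\log T$ for every $L\ge2$. This proves the theorem for $L<18$. For $L\ge18$, it remains to obtain the second term.

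**Many short outages.** Suppose $18\le L\le\sqrt T$. Set
$$L'=\lfloor L/6\rfloor\ge3,\qquad y=T/L'^2\ge36,\qquad w=\big\lfloor\tfrac12\log(y/4)\big\rfloor\ge1.$$
For the priors of Lemma 1, inequality (1) and Jensen's inequality give $\mathbb E_0\Lambda_i^2\le e^w$. By (2) we may take $\kappa=4e^w$. Since $\kappa w\le4e^{2w}\le y$, Lemma 2 applies with $L'$ in place of $L$. It yields
$$\mathcal R^G(L,T)\gtrsim L'\log(2+w)\gtrsim L\log\log(16+T/L^2).$$

**Invisible outages.** For $L>\sqrt T$ we must show that $\mathcal R(L,T)\gtrsim L$. By Lemma 2, it suffices to construct one-round priors with $P_1=P_2$ and $g\gtrsim1$.

For distinct knots $\mathbf x=(x_0,\dots,x_k)$, define the signed measure
$$D_{\mathbf x}=\sum_j\frac{\delta_{x_j}}{\prod_{j'\ne j}(x_j-x_{j'})}.$$
The Hermite–Genocchi formula (see de Boor 2005) states that, for smooth $f$,
$$\int f\,dD_{\mathbf x}=\frac1{k!}\,\mathbb Ef^{(k)}\Big(\sum_jU_jx_j\Big),$$
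where $(U_0,\dots,U_k)$ is uniform on the probability simplex.

Take $x_0=S/2$ and distinct $x_1,\dots,x_k\in((1+b)/2,1)$. Choose $k$ even and large enough that the average $\bar x$ of these knots exceeds $b$. Choose a second set $\mathbf x'$ of $k+1$ distinct knots in $[b,1]$ with the same average.

Let $\zeta=\sum_jU_jx_j-\bar x$, and define $\zeta'$ independently in the same way from $\mathbf x'$. Their laws $\sigma$ and $\sigma'$ are centered and supported on intervals of length at most one, so they are 1-sub-Gaussian. The formula gives
$$\int\mathbb Ef(u+\zeta')\,dD_{\mathbf x}(u)=\frac{\mathbb Ef^{(k)}(\bar x+\zeta+\zeta')}{k!}=\int\mathbb Ef(u+\zeta)\,dD_{\mathbf x'}(u).$$
Thus $D_{\mathbf x}*\sigma'=D_{\mathbf x'}*\sigma$. In terms of positive and negative parts,
$$D_{\mathbf x}^-*\sigma'+D_{\mathbf x'}^+*\sigma=D_{\mathbf x}^+*\sigma'+D_{\mathbf x'}^-*\sigma.\tag{4}$$

Both signed measures have total mass zero. Let $\alpha$ be the common mass of $D_{\mathbf x}^\pm$, and let $\alpha'$ be that of $D_{\mathbf x'}^\pm$. Define $\Pi_i$ as follows.

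- With probability $\alpha/(\alpha+\alpha')$, use noise law $\sigma'$. Draw the mean of arm $i$ from $D_{\mathbf x}^-/\alpha$ and the other means from $D_{\mathbf x}^+/\alpha$.
- Otherwise, use noise law $\sigma$. Draw the mean of arm $i$ from $D_{\mathbf x'}^+/\alpha'$ and the other means from $D_{\mathbf x'}^-/\alpha'$.

Since $k$ is even, the weight at $x_0$ is positive. Hence arm $i$ always has mean at least $b$, while every other arm has mean $S/2$ with a fixed positive probability. This gives $g\gtrsim1$. By (4), every arm has the same reward law under both priors, so $P_1=P_2$. ∎

### 6.2. Proof of Theorem 2

Put $\eta=\Delta^2/400$ and $F(u)=(S+\Delta/2-u)_+^2$. We use two lemmas, which are proved at the end of this subsection.

**Lemma 3.** *Let $y^j$ have mean $u^j\in[0,1]^n$ for $j=1,2,3$. Suppose the $3n$ coordinates are independent and sub-Gaussian with variance proxy at most $3$, and that $\eta l\ge1$.*

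*(i) With $B$ ranging over the dyadic intervals of length $l$,*
$$\mathbb EX\ge\frac14\sum_Bl\,F(u^3_B)-\frac12\big(\|u^1-u^3\|^2+\|u^2-u^3\|^2\big).$$

*(ii) If every coordinate of $u^3$ is at least $b$, and $u^1$ changes value at most $c$ times, then*
$$|\mathbb EX|\lesssim ce^{-\eta l}+ne^{-\eta n},\qquad\operatorname{Var}X\lesssim ne^{-2\eta l}.$$

**Lemma 4.** *Run $\textsf{Shift}(A,h)$ on a deterministic set of rounds, with $\delta:=e^{-h\Delta^2/8}\le1/2$. Suppose a segment contains $v$ of these rounds, and some arm of $A$ has mean at least $b$ on it. The expected regret in these $v$ rounds is at most $(2K+2)h+2K\delta v$.*

The final incomplete batch costs at most $3n\lesssim\log T$, so we ignore it. For batch $s$, let $c_s$ be the number of changes inside the batch, so that $\sum_sc_s\le L$. Let $D_{s,a}$ count the rounds of the batch in which arm $a$ is non-satisficing. Let $X_{s,a}$ be the score that an audit of $a$ would return.

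**Scores pay for outages.** Each interval $B$ in Lemma 3 corresponds to $3l$ consecutive rounds. At most $c_s$ of these intervals contain a change. Any other interval that contains a non-satisficing round has $F(u^3_B)\ge\Delta^2/4$. Also, $\|u^j-u^3\|^2\le c_s$. Lemma 3(i) therefore gives
$$D_{s,a}\le3lc_s+\frac{12}{\Delta^2}\sum_BlF(u^3_B)\le\frac{48}{\Delta^2}\big(\mathbb EX_{s,a}+2lc_s\big).\tag{5}$$

**Bound the outage time in a phase.** Condition on the history at the start of a phase with active set $A$. Let $\chi_s$ indicate that batch $s$ belongs to this phase. It is determined before batch $s$ begins. Put
$$N=\sum_s\chi_s\sum_{a\in A}D_{s,a}.$$

Let $X_{\max}$ be the largest value of $(X_{s,a})_+$ over all arms and remaining batches. Bessel's inequality gives
$$X_{s,a}\le n+\tfrac12\big(\|y^1\|^2+\|y^2\|^2\big)\le4n+\sum_{t\in\text{batch }s}\xi_t^2.$$
Since $\mathbb Ee^{\xi_t^2/4}\le\sqrt2$, Jensen's inequality yields $\mathbb EX_{\max}\le4n+4\log(T2^{3n/2})\lesssim\log T$.

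When the phase ends, by a removal or at the horizon, $\sum_aZ_a\le K\lambda+X_{\max}$. Taking expectations,
$$\frac1{l|A|}\sum_s\mathbb E[\chi_s]\sum_{a\in A}\mathbb EX_{s,a}\le K\lambda+\mathbb EX_{\max}.$$
Together with (5) and $\lambda\le L$, this gives
$$\mathbb EN\lesssim l\,(L+\log T).\tag{6}$$

**Bound the regret of a phase.** Every phase has expected regret at most $\mathbb EN$. If $a^*\in A$, we can gain a factor of about $l$.

The audits cost at most $\mathbb EN/l$ in expectation. For the other batches, condition on all coins, all arm draws, and the noise in all audited batches. This fixes $N$ and the rounds given to $\textsf{Shift}$, and it leaves the law of the noise in those rounds unchanged. Apply Lemma 4, with $\delta\le1/l$, to each segment on which some active arm is non-satisficing. The corresponding values of $v$ sum to at most $N$, and the other segments cost nothing.

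By (6), a phase with $a^*\in A$ thus has expected regret
$$\lesssim Lh+\mathbb EN/l\lesssim Lh+\log T.\tag{7}$$

**Arm $a^*$ is rarely removed.** Within a phase, write $Z_{a^*}$ as the sum of the centered scores of the audits of $a^*$, plus the sum of their means. By Lemma 3(ii), the first part is a martingale with variance $\lesssim Te^{-2\eta l}$. The second part is always $\lesssim Le^{-\eta l}+Te^{-\eta n}$.

For large $C_0$, the second part is at most $\lambda/2$. This is immediate when $\lambda=L$. When $\lambda=1$, it follows from $l=n$ and $L\le T$. We also have $e^{\eta l}\ge T/\lambda^2$. By Doob's maximal inequality, the phase removes $a^*$ with probability
$$\lesssim Te^{-2\eta l}/\lambda^2\le e^{-\eta l}.$$
Increasing $C_0$ if necessary makes this probability at most $1/(2Kl)$.

**Sum over phases.** Call the phases between two resets of $A$ a *cycle*. A cycle has at most $K$ phases, so it removes $a^*$ with conditional probability at most $1/(2l)$. Another cycle follows only in that case.

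Consequently, the expected number of cycles is at most $2$, and the expected number of phases is at most $2K$. The expected number of phases with $a^*\notin A$ is at most $K/l$. Using (6) for these phases and (7) for the rest, we obtain
$$R_T^S(\pi;\nu)\lesssim Lh+\log T.$$
Finally, $h\lesssim\log\log(16+T/\lambda^2)$. ∎

#### 6.2.1. Proof of Lemma 3

An average of $m$ coordinates deviates from its mean by $\Delta/4$ or more in a given direction with probability at most $e^{-m\Delta^2/96}\le e^{-4\eta m}$. Let $p_I$ be the probability that the indicator attached to $I$ in the sum in (3) equals one. By independence, the corresponding term has mean $p_I\theta_I(u^1)\theta_I(u^2)$.

(i) Write $u=u^3$, and define
$$G_I=|I|\Big(\tfrac12F(u_{I^-})+\tfrac12F(u_{I^+})-F(u_I)\Big).$$
Since $F'$ is 2-Lipschitz, $G_I\le\theta_I(u)^2$. If $G_I\neq0$, then $\min(u_{I^-},u_{I^+})<S+\Delta/2$, and hence $p_I\ge1-e^{-4\eta l}\ge1/2$. In all cases, $p_I\theta_I(u)^2\ge G_I/2$.

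For real numbers $\theta,d,d'$ we have $(\theta+d)(\theta+d')\ge(\theta^2-d^2-d'^2)/2$, since the difference of the two sides is $(\theta+d+d')^2/2$. Thus
$$p_I\theta_I(u^1)\theta_I(u^2)\ge\tfrac14G_I-\tfrac12\theta_I(u^1-u)^2-\tfrac12\theta_I(u^2-u)^2.$$
The first term of (3) has mean at least $nF(u_{[n]})/4$, by the same tail bound and $F\le1$. The claim follows from Bessel's inequality and the telescoping identity
$$nF(u_{[n]})+\sum_{|I|>l}G_I=\sum_BlF(u_B).$$

(ii) Consider the level $|I|=2m$, where $m\ge l$. There $p_I\le2e^{-4\eta m}$ and $\theta_I(u^j)^2\le m/2$. Moreover, $\theta_I(u^1)\ne0$ for at most $c$ intervals of this level. Its mean is therefore at most $cme^{-4\eta m}$ in absolute value.

The terms of one level are independent, so its variance is at most
$$\frac n{2m}\Big(\frac m2+3\Big)^2\cdot2e^{-4\eta m}\lesssim ne^{-2\eta m}.$$
The first term of (3) has mean at most $ne^{-4\eta n}$ and variance at most $n^2e^{-4\eta n}\lesssim ne^{-2\eta n}$. Summing the means and the standard deviations proves the claim. ∎

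#### 6.2.2. Proof of Lemma 4

At most two trials meet the segment without being completed entirely inside it. They cost at most $2h$. There are at most $v/h$ other trials, and we now count only these.

Fix an arm $a^\circ\in A$ with mean at least $b$. A trial of $a^\circ$ ends in a departure with conditional probability at most $\delta$. The expected number of departures from $a^\circ$ is thus at most $\delta v/h$.

A trial of a non-satisficing arm $a$ ends in a departure with conditional probability at least $1/2$. Between any two departures from $a$ there is a departure from $a^\circ$. Hence the expected number of trials of $a$ is at most $2(1+\delta v/h)$. Multiplying by $h$ and summing over $a$ proves the claim. ∎

### 6.3. Proof of Theorem 3

For the upper bound, run $\textsf{Shift}([K],\lceil8\Delta^{-2}\log T\rceil)$ and apply Lemma 4 to each segment. For the lower bound, Theorem 1 lets us assume that $L\ge4$ and that $T$ is large. All instances below are Gaussian.

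**Hide the handover.** Let $\nu_0$ be the stationary instance in which arm 1 has mean $b$ and the other arms have mean $0$. We may assume that $R_T^S(\pi;\nu_0)\le T^{0.3}$, since $T^{0.3}\gtrsim L\log T$.

Consider $\lfloor T^{1/3}\rfloor$ disjoint intervals of length $\lfloor T^{2/3}\rfloor$. For one of them, say $J$, the event $E$ that only arm 1 is pulled during $J$ has probability $1-\mathcal O(T^{-1/30})$. Form $\nu_1$ by raising arm 2 to mean $b$ from the start of $J$ onward. This does not change the probability of $E$.

**Hide the outages.** Place $W=\lfloor|J|/w\rfloor$ disjoint windows of length $w=\lfloor(\log T)/12\rfloor$ in $J$. Set $M=\lfloor(L-2)/2\rfloor$ and $p=M/(8W)$. Independently in each window, lower arm 1 to mean $0$ with probability $p$. Let $M'$ be the number of lowered windows.

By the chain rule, the $\chi^2$ bound and (1), the divergence of the resulting transcript law from that of $\nu_1$ is at most
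$$Wp^2e^w\lesssim L^2we^w\,T^{-2/3}=o(1).$$
Thus $\mathbb P(E^c)=o(1)$ under the mixture as well.

If $M'\le M$, the instance has at most $2M+2\le L$ segments and belongs to $\mathcal H_L$. On $E$, the learner incurs regret at least $SwM'$. Markov's inequality gives
$$\mathbb E[M'\mathbb 1\{M'\le M\}]=\frac M8\,\mathbb P\big(\mathrm{Bin}(W-1,p)<M\big)\ge\frac{7M}{64}.$$
Since $\mathbb EM'^2\le M^2$, Cauchy–Schwarz shows that the worst-case regret on $\mathcal H_L$ is at least
$$Sw\,\mathbb E\big[M'\mathbb 1\{M'\le M\}\mathbb 1_E\big]\ge SwM\big(\tfrac7{64}-o(1)\big)\gtrsim L\log T.\qquad∎$$

### 6.4. Proof of Theorem 4

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and let $\phi(u)=(1+b-2u)/(1-b)$. Then $\phi$ maps $[b,1]$ onto $[-1,1]$, and $\phi(S)=\cosh\gamma$. Both choices of $k$ below satisfy $k\sim\log x/\log\log x$. It therefore suffices to prove a lower bound of order $Le^{-\gamma k}/k$ and an upper bound of order $Lke^{-\gamma k}$.

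**Lower bound.** Let $k$ be the least integer with $k!\ge8x$. Define $z_0,\dots,z_k\in[b,1]$ by $\phi(z_j)=\cos(j\pi/k)$, and put $u_0=S(1-1/k)$. Let $\omega_j$ be the Lagrange weights, so that $f(u_0)=\sum_j\omega_jf(z_j)$ for all polynomials $f$ of degree at most $k$.

The weight $\omega_j$ has sign $(-1)^j$. Taking $f=1$ and $f=\mathcal T_k\circ\phi$ gives
$$\sum_j\omega_j=1,\qquad\sum_j|\omega_j|=\mathcal T_k(\phi(u_0))\lesssim e^{\gamma k},$$
where we used $\phi(u_0)=\cosh(\gamma+\mathcal O(1/k))$. With $\alpha=\sum_j(\omega_j)_+$, the probability measures
$$\rho=\frac1\alpha\sum_j(\omega_j)_+\delta_{z_j},\qquad\rho'=\frac1\alpha\Big(\delta_{u_0}+\sum_j(-\omega_j)_+\delta_{z_j}\Big)$$
have equal moments up to order $k$.

Let $\Pi_i$ be the one-round Gaussian prior that draws the mean of arm $i$ from $\rho$ and the other means from $\rho'$. Condition (a) of Lemma 2 holds with $g=S/(k\alpha)$. For every policy,
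$$\mathbb E_0(\Lambda_1-\Lambda_2)^2\le\iint e^{(u-b)(u'-b)}\,d(\rho-\rho')(u)\,d(\rho-\rho')(u')\le\sum_{j>k}\frac4{j!}\le\frac4{k!}.$$
By (2), Lemma 2 applies with $w=1$ and $\kappa=8/k!$. It gives $\mathcal R^G(L,T)\gtrsim Le^{-\gamma k}/k$.

**Construct a polynomial score.** For the upper bound, define
$$q(u)=\frac{1+\mathcal T_k(\phi(u))}{\cosh(\gamma k)},\qquad\tilde q(y)=\mathbb E\,q(y+\mathrm i\zeta),\quad\zeta\sim\mathcal N(0,3).$$
We have $q\ge0$ on $[0,1]$, $q\ge1$ on $[0,S]$, and $q\le4e^{-\gamma k}$ on $[b,1]$.

Let $y\sim\mathcal N(u,3)$ with $u\in[0,1]$. Rotational invariance of $y-u+\mathrm i\zeta$ gives $\mathbb E\tilde q(y)=q(u)$. The bound $|\mathcal T_k(z)|\le(1+2|z|)^k$ on $\mathbb C$, together with Gaussian moment bounds, gives
$$\mathbb E\tilde q(y)^2\le V_k:=(C_1k)^k$$
for some $C_1\ge1$. Choose $k$ to be the largest integer with $e^{2\gamma k}V_k\le x$. Then
$$\sqrt T\le\sqrt{TV_k}\le Le^{-\gamma k}.\tag{8}$$
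Let $l$ and $n$ be the smallest powers of two with $\eta l\ge(1+\gamma)k$ and $n\ge\max\{l,\eta^{-1}\log T\}$. Then $l\asymp k$ and $n\lesssim\log T$.

Pull one arm for a batch of $n$ rounds, with mean vector $u$. For each reward $r_t$, draw independent $\varepsilon_1,\varepsilon_2,\varepsilon_3\sim\mathcal N(0,3)$ with average $\bar\varepsilon$, and set $y_t^j=r_t+\varepsilon_j-\bar\varepsilon$. These are three independent $\mathcal N(u_t,3)$ variables. Give the batch the score $X+Y$, where $X$ is as in (3) and
$$Y=\sum_{|B|=l}\sum_{t\in B}(y^1_t-y^1_B)(y^2_t-y^2_B)\,\tilde q(y^3_t).$$
Its second part has mean $\mathbb EY=\sum_B\sum_{t\in B}(u_t-u_B)^2q(u_t)\ge0$.

Suppose $t\in B$ and $u_t<S$. If $u_B\le S+\Delta/4$, then $F(u_B)\ge\Delta^2/16$. Otherwise $(u_t-u_B)^2q(u_t)\ge\Delta^2/16$. Lemma 3(i) with $u^1=u^2=u^3=u$ therefore gives
$$\#\{t:u_t<S\}\le64\Delta^{-2}\,\mathbb E(X+Y).\tag{9}$$

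The blocks $B$ are independent, and each summand of $Y$ has second moment at most $16V_k$. So for every arm, $\operatorname{Var}Y\le16nlV_k$ and $\mathbb EY\le n\sqrt{V_k}$. For arm $a^*$, in a batch with $c$ changes, we have the sharper bound $\mathbb EY\le4cle^{-\gamma k}$.

**Upper bound.** Let $H=C_2Lke^{-\gamma k}$. In each *run*, play one arm until its total score in the run reaches $H$. Then start a new run with the next arm in cyclic order.

Consider a run of $a^*$. By Lemma 3(ii), the bounds above and (8), the means of its scores sum to $\lesssim Lke^{-\gamma k}$, and their variances sum to $\lesssim kL^2e^{-2\gamma k}$. For large $C_2$, Doob's inequality shows that the run reaches $H$ with probability at most $1/2$. Hence the expected number of runs is at most $2K$.

Now condition on the start of any run. By (9) and optional stopping, its expected regret is at most a constant times its expected final score. That score is at most $H+\max_s(X_s)_++\max_s(Y_s)_+$, where $s$ ranges over the remaining batches. The argument of Section 6.2, with noise variance 3, gives $\mathbb E\max_s(X_s)_+\lesssim\log T$. Also,
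$$\mathbb E\max_s(Y_s)_+\le\max_s\mathbb EY_s+\Big(\sum_s\operatorname{Var}Y_s\Big)^{1/2}\le n\sqrt{V_k}+4\sqrt{TlV_k}.$$
By (8), both terms are $\lesssim H$, as is the cost of a final incomplete batch. Thus $\mathcal R^G(L,T)\lesssim Lke^{-\gamma k}$. ∎

## 7. Conclusion

An unknown always-satisficing arm reduces the minimax satisficing regret to $\Theta(\log T+L\log\log(16+T/L^2))$. The learner dodges short outages and eliminates the arms whose outages are long. A single handover of the dependable arm can undo this gain, while known Gaussian noise yields a further gain when $L\gg\sqrt T$.

We have treated $K$ and $\Delta$ as fixed and known, and the optimal dependence on them remains open. It is also open whether one policy attains the optimal rate for all $L$ simultaneously, including $L$ near and above $\sqrt T$.
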